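# The price of strong convergence to the minimal norm solution: an integral test for inertial algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first Tikhonov term in László's inertial proximal-gradient algorithm is proportional to the slack in Nesterov's inequality, so it is paid for by a weaker bound on the function values. We determine how much has to be paid. Consider gradient or proximal point methods with arbitrary predetermined coefficients whose worst-case bound lags $d_k$ iterations behind the optimal one. For concave non-decreasing $(d_k)$, such a method can converge strongly to the minimum norm minimizer of every problem if and only if $\sum d_k/k^2=+\infty$. The same test decides whether the rate $o(k^{-2})$ is possible. When the series diverges, an over-relaxed form of László's algorithm, with its first Tikhonov term only, has both properties. We also show that adaptive methods need no lag.

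## 1 Introduction

Throughout, $\mathcal H$ is an infinite-dimensional real Hilbert space and we study
$$\min_{x\in\mathcal H}F(x),\qquad F=f+g.\tag{P}$$
The function $f$ is proper, convex and lower semi-continuous, and $g$ is convex with $L$-Lipschitz gradient. We assume that the minimum $F^*$ is attained and write $x^*$ for the minimizer of least norm. For $0<s\le 1/L$ put $T=\operatorname{prox}_{sf}\circ(I-s\nabla g)$.

Let $t_0=0$, $t_1=1$, $\alpha_1=0$, and suppose that for $k\ge2$
$$t_k\ge t_{k-1},\qquad \alpha_k:=1-\frac{t_k^2-t_k}{t_{k-1}^2}\ge0.\tag{T}$$
For $\omega\in\{1,2\}$ and $x_0=\eta_0=0$ consider the algorithm
$$\begin{cases}y_k=\left(1-\frac1{t_k}\right)x_{k-1}+\frac{1-\alpha_k}{t_k}\eta_{k-1},\\ x_k=Ty_k,\\ \eta_k=(1-\alpha_k)\eta_{k-1}+\omega t_k(x_k-y_k).\end{cases}\tag{A$_\omega$}$$
When $\omega=1$, eliminating $\eta_k$ gives
$$y_k=x_{k-1}+\frac{(t_k-1)(t_{k-1}-1)}{t_{k-1}^2}(x_{k-1}-x_{k-2})-\frac{\alpha_k}{t_k}x_{k-1}.$$
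Up to a shift of indices, this is the algorithm TIREPROG of László [14] without its second Tikhonov term.

### 1.1 Motivation and related works

In [14] the inequalities in (T) are strict, because the Tikhonov term disappears when $\alpha_k=0$. Every positive $\alpha_k$ slows the growth of $t_k$ and weakens the bound $O(t_k^{-2})$. We ask whether this loss belongs to one algorithm or is unavoidable: *how much slack in (T) does strong convergence require?*

The tension between fast rates and selection of $x^*$ was pointed out in [1]. László obtained strong convergence with rates $O(k^{-p})$, $p<2$. Shehu [16] and Li, He and Xiao [15] recently reached $o(k^{-2})$, with a damping that exceeds Nesterov's by a fixed amount. Thus the exponent need not suffer, and the question concerns the constant.

Without regularization, stronger damping also gives $o(k^{-2})$ [2], and FISTA converges weakly [6, 12]. Bauschke and Tung [4] proved that strong convergence can fail for every extrapolation $x_k+\beta_k(x_k-x_{k-1})$ with $\beta_k\ge0$. This form excludes Tikhonov terms. Our obstruction comes from the worst-case bound of the method, and allows arbitrary memory and Tikhonov terms.

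We consider two classes of problems: the *smooth class* ($f=0$, $s=1/L$) and the *proximal class* ($g=0$). On these, (A$_2$) with $\alpha_k\equiv0$ is, respectively, the optimized gradient method of Kim and Fessler [13] and Güler's second method [10]. It satisfies $F(x_k)-F^*\le\|x^*\|^2/(sk^2)$, and by Drori's lower bound [7] the constant is asymptotically optimal.

### 1.2 Delay and the main result

A *scheme* is an iteration
$$y_k=x_0-\sum_{i<k}h_{ki}(y_i-x_i),\qquad x_k=Ty_k\qquad(k\ge1),$$
whose real coefficients $h_{ki}$ do not depend on the problem. For $x_0=0$, this allows $y_k$ to be any predetermined linear combination of the earlier $x_i$ and $y_i$. Schemes commute with translations, so starting at $0$ is no restriction. A scheme has *delay* $(d_k)$ on a class if, for every problem of the class,
$$F(x_k)-F^*\le\frac{\operatorname{dist}(x_0,\operatorname{argmin}F)^2}{s(k-d_k)^2}\qquad\text{whenever }k>d_k.$$

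**Theorem 1.** *Fix the smooth or the proximal class. Let $(d_k)$ be non-negative, non-decreasing and concave, with $d_k=o(k)$. For schemes started at $0$, the following are equivalent.*

*(a) $\sum_k d_k/k^2=+\infty$.*

*(b) Some scheme with delay $(d_k)$ satisfies $\|x_k-x^*\|\to0$ and $F(x_k)-F^*=o(k^{-2})$ on every problem.*

*(c) Some scheme with delay $(d_k)$ has a strongly convergent subsequence of iterates on every problem.*

*(d) Some scheme with delay $(d_k)$ satisfies $\liminf_k k^2(F(x_k)-F^*)=0$ on every problem.*

*In (b) one can take (A$_2$) with a suitable sequence $(t_k)$.*

For example, let $c,r>0$. The bound
$$F(x_k)-F^*\le\Big(1+\frac{c}{\ln^r k}\Big)\frac{\|x^*\|^2}{sk^2}\qquad(k\ge2)$$
is compatible with strong convergence exactly when $r\le1$. So the optimal asymptotic constant can be kept, but it can only be approached at a logarithmic pace.

### 1.3 The outline of the paper

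Section 2 proves that (a) implies (b), which trivially implies (c) and (d). Section 3 shows that every scheme with small delay follows a frictionless Newton equation. Section 4 uses this to disprove (c) and (d) when (a) fails. Section 5 treats adaptive methods. Three auxiliary lemmas are collected in the Appendix.

## 2 Strong convergence with the first Tikhonov term alone

For $\omega=1$ put $\Phi=F$. We use $\omega=2$ only on the two classes above, where $T=\operatorname{prox}_{s\Phi}$. Here $\Phi=f$ in the proximal class. In the smooth class, $\Phi$ is the convex function whose Moreau envelope of index $s$ is $g$ [3, Theorem 18.15].

In all cases $\Phi\ge F$, the two functions have the same minimum and minimizers, and
$$2s\big(\Phi(Ty)-\Phi(u)\big)\le2\langle y-Ty,y-u\rangle-\omega\|y-Ty\|^2\qquad(y,u\in\mathcal H).\tag{1}$$
This is [5, Lemma 2.3] for $\omega=1$ and the subgradient inequality for $\omega=2$. Put $\gamma_k=\alpha_kt_k$. Condition (T) gives $0\le\gamma_k\le1$ and $t_k\le k$.

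**Theorem 2.** *Algorithm (A$_\omega$) satisfies $F(x_k)-F^*\le\|x^*\|^2/(2\omega st_k^2)$. If $t_k\to+\infty$, $\sum\alpha_k=+\infty$ and $(\gamma_k)$ has bounded variation, then $\|x_k-x^*\|\to0$ and $F(x_k)-F^*=o(t_k^{-2})$.*

*Proof.* **I. Lyapunov analysis.** Following [14], put $E_0=\|x^*\|^2$ and
$$E_k=2\omega st_k^2(\Phi(x_k)-F^*)+\|\eta_k-x^*\|^2.$$
Let $\zeta_k=(1-\alpha_k)\eta_{k-1}$. Take $y=y_k$ in (1) and add the cases $u=x_{k-1}$ and $u=x^*$ with weights $\omega(t_k^2-t_k)$ and $\omega t_k$. Terms with weight zero are omitted. We obtain
$$E_k\le2\omega s(1-\alpha_k)t_{k-1}^2(\Phi(x_{k-1})-F^*)+\|\zeta_k-x^*\|^2.\tag{2}$$
Hence $E_k\le(1-\alpha_k)E_{k-1}+\alpha_k\|x^*\|^2$, so $E_k\le\|x^*\|^2$. This proves the first claim. Moreover,
$$t_kx_k-(t_k-1)x_{k-1}=\zeta_k+(\eta_k-\zeta_k)/\omega,\tag{3}$$
so $(x_k)$ is bounded.

**II. The energy tends to zero.** Put $u_k=\langle x^*,x^*-x_k\rangle$ and $v_k=\langle x^*,x^*-\eta_k\rangle$. Weak cluster points of $(x_k)$ are minimizers, so $\limsup u_k\le0$. This observation is standard for Halpern-type iterations and is also used in [15]. From (2) and (3),
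$$E_k\le(1-\alpha_k)E_{k-1}+2\alpha_kv_{k-1}+O(\alpha_k^2),$$
$$v_{k-1}=t_k(u_k-u_{k-1})+u_{k-1}-(v_k-v_{k-1})/\omega+O(\alpha_k).$$
Therefore $W_k=E_k-2\gamma_ku_k+2\alpha_kv_k/\omega$ satisfies
$$W_k\le(1-\alpha_k)W_{k-1}+2\alpha_k(1-\gamma_k)u_{k-1}+O\big(\alpha_k^2+|\gamma_k-\gamma_{k-1}|+|\alpha_k-\alpha_{k-1}|\big).$$
The sequence $\alpha_k=\gamma_k/t_k$ tends to zero and has bounded variation. Thus $W_k\le(1-\alpha_k)W_{k-1}+o(\alpha_k)$, up to a summable error. Unrolling this inequality and using $\sum\alpha_k=+\infty$ gives $\limsup W_k\le0$.

It follows that $E_k\to0$, which gives the rate. The right-hand side of (3) then tends to $x^*$. Since $\sum1/t_k=+\infty$, so does $x_k$. ∎

*Proof that (a) implies (b).* From $(t_k-\frac12)^2\ge(1-\alpha_k)t_{k-1}^2$ we get $t_k\ge t_{k-1}+\frac12-\gamma_k$. Hence (T) always implies
$$2t_k\ge k-2\sum_{i\le k}\gamma_i.\tag{4}$$
For $k\ge2$ prescribe the non-increasing sequence $\gamma_k=\min\{\frac14,\frac12(d_k-d_{k-1})\}$. Let $t_k>t_{k-1}$ solve $t^2-t=(1-\gamma_k/t)t_{k-1}^2$. Such a root exists by the intermediate value theorem.

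By (4), the scheme (A$_2$) has delay $(d_k)$. For large $k$ we have $2\gamma_k=d_k-d_{k-1}$, so (a) and summation by parts give $\sum\alpha_k\ge\sum\gamma_k/k=+\infty$. Theorem 2 applies. ∎

**Remark 3.** The parameters of [14] are $t_k=(a(k-1)+1)^q$ with $\frac12\le q\le1$ and $0<a\le\frac1{2q}$. For these, $\gamma_k$ is eventually monotone, with a positive limit unless $(a,q)=(\frac12,1)$. Apart from that case, Theorem 2 gives strong convergence without the second Tikhonov term, which [14] considered necessary on the basis of an experiment.

## 3 Schemes with small delay are nearly frictionless

By rescaling, and by embedding $\ell^2$ in $\mathcal H$, we may take $s=1$ and $\mathcal H=\ell^2$. Fix a scheme with non-decreasing delay $d_k=o(k)$ on one of the two classes. Adding $2+\ln k$ to $d_k$ does not affect the convergence of $\sum d_k/k^2$, so we assume $d_k\ge2+\ln k$.

Let $T=\operatorname{prox}_f$. The Moreau envelope $\hat f(x)=f(Tx)+\frac12\|x-Tx\|^2$ satisfies $\hat f\le f$ and $T=I-\nabla\hat f$, and its gradient is $1$-Lipschitz. For either class, the delay assumption therefore gives
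$$\hat f(x_N)-f(u)\le\frac{\|x_0-u\|^2}{(N-d_N)^2}\qquad(u\in\operatorname{argmin}f,\ N>d_N).\tag{5}$$

Now let $f$ be the support function of a compact convex set $\mathcal C\ni0$, and let $\|x_0\|\le2$. Then $G_k=y_k-x_k$ maximizes $\langle\cdot,x_k\rangle$ on $\mathcal C$. Choose any $G_0\in\mathcal C$, put $\tau_k=k^2/2$, and define a $C^1$ curve by
$$X(0)=0,\qquad\dot X(0)=x_0,\qquad\ddot X=-G_k\ \text{ on }(\tau_k,\tau_{k+1}).$$

**Theorem 4.** *There is a constant $C$, depending only on the scheme and on $(d_k)$, with the following property. Let $N\ge1$, let $P$ be an orthogonal projection with $\|Pv\|\le\varepsilon$ on $\mathcal C$, and assume that*
$$\|P(G_k-G_i)\|^2\le\varepsilon^2k^2\langle G_k-G_i,x_k\rangle\qquad(1\le i<k<N).\tag{6}$$

*(i) One has $\|P(x_N-X(\tau_N)/\tau_N)\|\le C\varepsilon Nd_N$.*

*(ii) Let $\bar\tau,\vartheta\ge0$. If $\|P\dot X(\tau_k)\|^2+k^2f(x_k)\ge\|x_0\|^2-\vartheta$ whenever $\bar\tau\le\tau_k<\tau_N$, then*
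$$\|(I-P)x_N\|\le2\bar\tau/\tau_N+C\sqrt{\vartheta+\varepsilon Nd_N+d_N/N}.$$

The error in (i) is linear in $d_N$, and this is what makes the final test sharp.

*Proof.* For bounded $N$ both claims hold after enlarging $C$. So assume $d:=d_N\le N/4$ and put $n=N+1$. Within this proof, replace step $n$ by $y_n=x_N$, $x_n=Tx_N$. Then $x_k=x_0-\sum_{i\le k}H_{ki}G_i$ for $k\le n$, where $H$ is unit lower triangular.

Put $A=(N-d)^2/2-1$. By (5) and Lemma 8, there is a matrix $M$ with non-positive off-diagonal entries, non-negative row sums and positive column sums, whose last column sum is at least $A$, and such that
$$MH+H^\top M^\top\succeq(M\mathbf1)(M\mathbf1)^\top.\tag{7}$$

**I. Elimination.** Let $M^{(n)}=M$, and let $M^{(k-1)}$ be the Schur complement of the last diagonal entry $m_k$ of $M^{(k)}$. This operation keeps the off-diagonal entries non-positive and does not decrease the remaining row and column sums. In particular $m_k>0$.

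Define lower triangular matrices $\Lambda$ and $V$ as follows. Row $k$ of $\Lambda$ is the last row of $M^{(k)}$, and row $k$ of $V$ is the last column of $M^{(k)}$ divided by $m_k$. Then $M=V^\top\Lambda$, and the leading $k\times k$ blocks factor $M^{(k)}$ in the same way. Put
$$c=\Lambda\mathbf1\ge0,\qquad\nu=V\mathbf1\in(0,1]^n,\qquad Q=\Lambda HV^{-1}.$$
The matrix $Q$ is lower triangular with diagonal $(m_k)$, and (7) says that
$$S:=Q+Q^\top-cc^\top\succeq0.$$

The entries of $M^{(k)}$ sum to $B_k=\sum_{i\le k}\nu_ic_i$, and its last column sum is $\nu_km_k\le B_k$. Since $S_{kk}=2m_k-c_k^2\ge0$,
$$(B_k-B_{k-1})^2=\nu_k^2c_k^2\le2\nu_k^2m_k\le2\nu_km_k\le2B_k.\tag{8}$$
Hence $\sqrt{2B_k}\le1+\sqrt{1+2B_{k-1}}$. By induction, $\sqrt{2B_k}\le k+1+\ln k\le\lambda_k:=k+d$.

Define $\delta_k\in[0,1]$ by $\nu_k^2c_k^2=(1-\delta_k)\lambda_k^2$. Every member of (8) lies between $(1-\delta_k)\lambda_k^2$ and $\lambda_k^2$, so
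$$1-\nu_k\le\delta_k,\qquad\nu_k^2S_{kk}\le\delta_k\lambda_k^2,\qquad2\nu_km_k\ge(1-\delta_k)k^2.\tag{9}$$
Since $B_n\ge A$,
$$\tfrac12\sum_k\lambda_k\delta_k\le\sum_k(\lambda_k-\nu_kc_k)=O(Nd),\qquad\sum_k\lambda_k\sqrt{\delta_k}=O(N^{3/2}d^{1/2}).\tag{10}$$
The second estimate follows from the first by Cauchy–Schwarz.

The matrix $\Lambda^{-1}$ has non-negative entries. Let $r$ be its last row. From $\nu^\top=\mathbf1^\top M\Lambda^{-1}$ we get $r_k\le\nu_k/A$. The weights $\theta_k=r_kc_k$ sum to $1$ and satisfy $\theta_k\le\lambda_k/A$, while $\sum\lambda_k/A=1+O(d/N)$. Consequently,
$$\sum_k|\theta_k-k/\tau_N|=O(d/N),\qquad\sum_kr_k\sqrt{S_{kk}}=O(\sqrt{d/N}).\tag{11}$$

**II. An energy inequality.** Put
$$\tilde G=VG,\qquad w_k=x_0-\sum_{i\le k}c_i\tilde G_i,\qquad\Sigma_k=\sum_{i,j\le k}S_{ij}\langle\tilde G_i,\tilde G_j\rangle\ge0.$$
A prime on a sum will mean that its term $i=k$ is halved. The definition of $Q$ gives
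$$(\Lambda x)_k=c_k\frac{w_{k-1}+w_k}2-{\sum_{i\le k}}'S_{ki}\tilde G_i,\qquad x_n=\sum_kr_k(\Lambda x)_k.\tag{12}$$
Taking scalar products with $2\tilde G_k$ and summing, we find
$$\|x_0\|^2-\|w_k\|^2-\Sigma_k=2\sum_{i,j\le k}M^{(k)}_{ji}\langle G_j,x_i\rangle.$$
For fixed $i$, the sum over $j$ equals
$$\Big(\sum_jM^{(k)}_{ji}\Big)f(x_i)+\sum_{j\ne i}|M^{(k)}_{ji}|\,\langle G_i-G_j,x_i\rangle,$$
and all these terms are non-negative. Keeping only $i=k$ yields
$$\|w_k\|^2+\Sigma_k+2\nu_km_kf(x_k)+2m_k\sum_{i<k}|V_{ki}|\langle G_k-G_i,x_k\rangle\le\|x_0\|^2\le4.\tag{13}$$

**III. Proof of (i).** For $k<N$ let
$$z_k=P\tilde G_k-\nu_kPG_k=\sum_{i<k}|V_{ki}|\,P(G_k-G_i).$$
If $\delta_k\le\frac12$, then $m_k\le\lambda_k^2$ and $\|z_k\|\le2\varepsilon\delta_k$, by (8) and (9). If $\delta_k>\frac12$, we use instead the bound $m_k\|z_k\|^2\le2\varepsilon^2k^2$, which follows from Cauchy–Schwarz, (6) and (13). In both cases $\sqrt{m_k}\|z_k\|\le3\varepsilon\lambda_k\delta_k$. As $c_k^2$ and $S_{kk}$ are at most $2m_k$, (9) and (10) give
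$$\sum_{k<N}\|c_kP\tilde G_k-kPG_k\|=O(\varepsilon Nd),\qquad\sum_{k<N}\sqrt{S_{kk}}\,\|P\tilde G_k\|=O(\varepsilon N^{3/2}d^{1/2}).\tag{14}$$

The coefficient of $\tilde G_i$ in $x_0-x_n$ is
$$(HV^{-1})_{ni}=c_i{\sum_{k\ge i}}'\theta_k+{\sum_{k\ge i}}'r_kS_{ki}.$$
It equals $1$ for $i=n$ and $1+|V_{nN}|\le2$ for $i=N$, so these two indices contribute $O(\varepsilon)$ after projection. For $i<N$ we use (11), (14) and $|S_{ki}|\le\sqrt{S_{kk}S_{ii}}$. Since $x_N-x_n=G_n$, the result is
$$Px_N=Px_0-\sum_{i<N}i\,(1-\tau_i/\tau_N)PG_i+O(\varepsilon Nd).$$
The explicit terms on the right equal $PX(\tau_N)/\tau_N+O(\varepsilon N)$.

**IV. Proof of (ii).** Since $S\succeq0$, we have $\|\sum_{i\le l}S_{ki}\tilde G_i\|^2\le S_{kk}\Sigma_l\le4S_{kk}$ for every $l$. Also $\|w_k\|\le2$ by (13), and $\|G_n\|=O(1/N)$ by (5). Thus (11) and (12) give
$$x_N=\sum_{k<N}\frac{k}{\tau_N}w_k+O(\sqrt{d/N}).$$
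The terms with $\tau_k<\bar\tau$ contribute at most $2\bar\tau/\tau_N+O(1/N)$. For the others, (14) gives $Pw_k=P\dot X(\tau_k)+O(\varepsilon Nd)$. Then (9), (13) and the hypothesis yield
$$\|(I-P)w_k\|^2\le\vartheta+4\delta_k+O(\varepsilon Nd).$$
Taking square roots and using (10) finishes the proof. ∎

## 4 Failure of strong convergence below the threshold

The next result completes the proof of Theorem 1. It does not need concavity.

**Theorem 5.** *Let $(d_k)$ be non-negative and non-decreasing, with $\sum d_k/k^2<+\infty$. For every scheme with delay $(d_k)$ on one of the two classes, there is a problem of that class on which $(x_k)$ has no strongly convergent subsequence and $\liminf_k k^2(F(x_k)-F^*)>0$.*

As in Hundal's example [11], the iterates will move from one coordinate to the next. Here they do so by nearly elastic collisions, and a collision near step $k$ loses only $O(d_k/k)$ of the energy.

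*Proof.* We keep the normalizations of Section 3.

**I. The function.** Take $p=(p_1,-p_2)$, $\mu_\pm$, $\kappa_0$ and the planar functions $\varphi_\mu$ from Appendix B. The gradient of $\varphi_\mu$ equals $p$ on $K_+$ and $0$ on $K_-$, where
$$K_+=\{\xi:|\xi_2|<0.8\,\xi_1\},\qquad K_-=\{\xi:|\xi_1|<0.8\,\xi_2\}.$$
Put $\kappa=\min\{\kappa_0,0.1\}/100$, $\varepsilon_j=\varepsilon_0\kappa^j$ and $\Theta_j=10/\varepsilon_j$, where $\varepsilon_0>0$ will be small.

For $x\in\ell^2$ we call $x^{[j]}=(x^j,x^{j+1})$ the *pair* $j$, and we let $P_j$ be the projection onto the coordinates $\ge j$. Define
$$f(x)=\sum_{j\ge1}\varepsilon_j\varphi_{\mu_j}(x^{[j]}),\qquad x_0=(1,\kappa,\kappa^2,\dots),$$
with $\mu_j\in[\mu_-,\mu_+]$ to be chosen. This is the support function of a compact convex set $\mathcal C\ni0$, a sum of planar lenses. Accordingly $G_k=\sum_j\varepsilon_j\Gamma_k^j$, with $\Gamma_k^j\in\partial\varphi_{\mu_j}(x_k^{[j]})$ placed in the plane of pair $j$. We set $\Gamma_0^j=p$.

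Let $n_j=\lceil\sqrt{2\Theta_j}\,\rceil$ and $\rho_j=d_{n_j}/n_j$. Since $n_{j+1}\ge2n_j$,
$$\rho:=\sum_{j\ge1}\rho_j\le4\sum_{k\ge n_1}d_k/k^2\longrightarrow0\qquad\text{as }\varepsilon_0\to0.$$
The constants below may depend on the scheme, $(d_k)$, $\kappa$ and $\mu_-$. They do not depend on $\varepsilon_0$, $j$, $N$ or the choice of the $\mu_j$.

**II. Pairs that have not been reached.** Let $l\ge2$, and suppose that $\Gamma_k^i=p$ for all $i\ge l-1$ and $k<N$. Then $P_lG_k$ is constant for $k<N$, so (6) is trivial for $P_l$. Put $\beta=(p_2-\kappa p_1)/4$. Theorem 4(i) with $\varepsilon=2\varepsilon_{l-1}$ gives
$$\kappa^{1-l}x_N^{[l]}=(1+\beta\varepsilon_0N^2)(1,\kappa)+O(\varepsilon_0Nd_N).$$
Since $d_N=o(N)$, the relative error tends to zero with $\varepsilon_0$, uniformly in $N$. Hence $x_N^{[l]}\in K_+$.

**III. The induction hypothesis.** Call pair $l$ *regular* at step $k$ if

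- $x_k^{[l]}\in K_+$ when $\varepsilon_l\tau_k\le1$;
- $\|x_k^{[l]}\|\ge1/20$ when $\varepsilon_l\tau_k>1$;
- $x_k^{[l]}\in K_-$ when $\varepsilon_l\tau_k\ge2$.

We choose $\mu_1,\dots,\mu_{j-1}$ so that the following holds, whatever the remaining $\mu_l$ are. References to pair $0$ are to be omitted.

(H$_j$) *All pairs $l\ge j-1$ are regular at all steps with $\tau_k\le\Theta_{j-1}$. At $\tau=\Theta_{j-1}$ one has $0.9\tau\le X^j\le\tau$ and $\dot X^j>0$, and the number $\mathcal E_j=(\dot X^j)^2+2p_1\varepsilon_jX^j$ satisfies*
$$\Big|\mathcal E_j-\sum_{l\le j}(x_0^l)^2\Big|\le C_1\sum_{l<j}\rho_l.$$

The constant $C_1$ comes from Step VII, and we take $\varepsilon_0$ so small that $C_1\rho\le\kappa/2$.

For $\tau_N\le\Theta_0$ all pairs lie in $K_+$, by induction on $N$. Step II covers $l\ge2$. For $l=1$, Theorem 4(i) with $P=I$ places $x_N^{[1]}$ within $O(\rho_1)$ of $[1-4\kappa,1]\times[0,5\kappa]$. Thus $X^1=\tau-p_1\varepsilon_1\tau^2/2$ on $[0,\Theta_0]$, so $\mathcal E_1=1$ and (H$_1$) holds.

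**IV. The choice of $\mu_j$.** Assume (H$_j$). Up to time $\Theta_{j-1}$ the pairs $l\ge j$ lie in $K_+$. The iterates up to that time therefore do not depend on $\mu_j,\mu_{j+1},\dots$

Use the time $\sigma=\varepsilon_j\tau$, and put $\sigma_k=\varepsilon_j\tau_k$ and $Y(\sigma)=\varepsilon_jX^{[j]}(\sigma/\varepsilon_j)$. By (H$_j$),
$$9\kappa\le Y_1(10\kappa)\le10\kappa,\qquad|Y_1'(10\kappa)-1|\le16\kappa,$$
and $Y_2(\sigma)=\kappa^j\sigma+2\beta\sigma^2$ for $\sigma\le10\kappa$.

On $[10\kappa,1]$ let $\xi$ solve $\xi''=-p-\kappa p_1e_2$, with the same data as $Y$ at $10\kappa$. Then $\xi(1)$ and $\xi'(1)$ are within $30\kappa$ of $e_1-p/2$ and $e_1-p$. Lemma 10 provides $\mu_j$ and continues $\xi$ to $[1,10]$. The explicit parabola and that lemma give
$$\begin{aligned}&\xi_1\ge\max\{9\kappa,\sigma/2\},\quad 3\kappa\sigma\le\xi_2\le0.37\sigma&&\text{on }[10\kappa,1],\\&0.63\le\xi_1\le0.72,\quad\xi_2\ge0.34\sigma,\quad\|\xi\|\ge\sigma/2&&\text{on }[1,10],\\&\xi_2\ge1.28&&\text{on }[2,10].\end{aligned}\tag{15}$$
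In particular $\xi''=-\nabla\varphi_{\mu_j}(\xi)-\kappa p_1e_2$ on all of $[10\kappa,10]$, and there
$$\|\xi'\|^2+2\varphi_{\mu_j}(\xi)+2\kappa p_1\xi_2=\mathcal E_j+(x_0^{j+1})^2.\tag{16}$$

**V. The iterates follow $\xi$.** Let $\Theta_{j-1}<\tau_N\le\Theta_j$, and assume inductively that all pairs $l\ge j-1$ are regular before step $N$.

For $i<k<N$ put $\Delta^l=\varepsilon_l(\Gamma_k^l-\Gamma_i^l)$. Then $\langle\Delta^l,x_k\rangle\ge0$ for every $l$. If $l\ge j-1$ and $\varepsilon_l\tau_k\le1$, then $\Delta^l=0$, and this covers all $l>j$. For the remaining $l\in\{j-1,j\}$, regularity and Lemma 9 give
$$\|\Delta^l\|^2\le\frac{20\varepsilon_l}{\mu_-}\langle\Delta^l,x_k\rangle\le\frac{10\varepsilon_l^2k^2}{\mu_-}\langle\Delta^l,x_k\rangle.$$
So (6) holds for $P_j$ with $\varepsilon^2=20\varepsilon_{j-1}^2/\mu_-$. By Theorem 4(i),
$$P_jx_k=P_jX(\tau_k)/\tau_k+O(\rho_j)\qquad(1\le k\le N).\tag{17}$$

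On $(\sigma_k,\sigma_{k+1})\cap[3\kappa,\sigma_N]$ we have $\Gamma_k^{j-1}=0$, and hence $Y''=-\Gamma_k^j-\kappa p_1e_2$. These intervals have length $O(\rho_j)$. Lemma 9, (15) and (17) therefore give
$$\|Y''-\xi''\|\le C(\|Y-\xi\|+\rho_j)\qquad\text{a.e. on }[10\kappa,\sigma_N].$$
By Gronwall's lemma,
$$\|Y-\xi\|+\|Y'-\xi'\|=O(\rho_j)\qquad\text{on }[10\kappa,\sigma_N].\tag{18}$$
Consequently, with $\sigma=\sigma_N$,
$$x_N^{[j]}=\xi(\sigma)/\sigma+O(\rho_j),\qquad x_N^{j+2}=\kappa(\kappa^j+2\beta\sigma)+O(\rho_j).\tag{19}$$

By (15), pair $j$ is regular at step $N$ if $\rho$ is small. The main term of $x_N^{j+1}$ is at least $3\kappa$, and the main term of $x_N^{j+2}$ is at most $11\kappa$ times as large. So pair $j+1$ lies in $K_+$. Step II covers the pairs $l\ge j+2$.

**VI. The previous pair stays inactive.** Let $j\ge2$. Estimate (17) says nothing about $x_N^{j-1}$, so we bound this coordinate by Theorem 4(ii). Consider
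$$\|P_j\dot X\|^2+2\varepsilon_j\varphi_{\mu_j}(X^{[j]})+2\sum_{l>j}\varepsilon_l\langle p,X^{[l]}\rangle.\tag{20}$$
Each coordinate $l\ge j+2$ has moved under a constant force and contributes exactly $(x_0^l)^2$. The rest of (20) is $\|Y'\|^2+2\varphi_{\mu_j}(Y)+2\kappa p_1Y_2$.

On $[10\kappa,\sigma_N]$ this expression equals $\mathcal E_j+(x_0^{j+1})^2+O(\rho_j)$, by (16) and (18). On $[3\kappa,10\kappa]$ it is at least $\mathcal E_j+(x_0^{j+1})^2$, because $Y''=-p-\kappa p_1e_2$ there and $\varphi_{\mu_j}\ge\langle p,\cdot\rangle$. So (20) is at least $\|x_0\|^2-O(\rho)$ on $[3\kappa,\sigma_N]$.

By (17), $k^2f(x_k)=2f(\tau_kx_k)$ is at least the sum of the last two terms of (20) at $\tau_k$, minus $O(\rho_j)$. Hence Theorem 4(ii) applies with $\bar\tau=3/\varepsilon_{j-1}$ and $\vartheta=O(\rho)$. Together with (15) and (19), it gives
$$|x_N^{j-1}|\le6\kappa/\sigma_N+O(\sqrt\rho),\qquad x_N^j\ge\max\{9\kappa/\sigma_N,\,0.06\}-O(\rho).$$
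Since $\sigma_N\le10$, pair $j-1$ is regular at step $N$ if $\rho$ is small. This completes the induction on $N$.

**VII. Conclusion.** Estimate (18) now extends to $\sigma=10$. There $\xi_1'=0$, $\xi_2'>\frac12$, $\varphi_{\mu_j}(\xi)=0$ and $9.2<\xi_2<9.4$. By (16),
$$\mathcal E_{j+1}=\mathcal E_j+(x_0^{j+1})^2+O(\rho_j).$$
The constant here comes from (18) and does not involve $C_1$, so we may take it as $C_1$. This proves (H$_{j+1}$).

By (15) and (19), $\|P_jx_N\|\ge\frac13$ whenever $\Theta_{j-1}<\tau_N\le\Theta_j$. Since $j\to\infty$ with $N$, no subsequence of $(x_N)$ converges strongly.

Finally, $\hat f(x)\ge\langle v,x\rangle-\frac12\|v\|^2$ for $v\in\mathcal C$. Take $v=\varepsilon_{j+1}p$ in the plane of pair $j+1$. Step V gives $\langle p,x_N^{[j+1]}\rangle\ge\kappa$, and $N^2\varepsilon_{j+1}\ge20\kappa^2$. Hence
$$N^2f(x_N)\ge N^2\hat f(x_N)\ge10\kappa^3$$
for large $N$. Both functions have minimum $0$. The required problem is given by $f$ in the proximal class and by $\hat f$ in the smooth class. ∎

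**Remark 6.** We can now answer the initial question in terms of (T). By (4), the bound $\|x^*\|^2/(4st_k^2)$ gives the delay $d_k=2\sum_{i\le k}\gamma_i$, and $\sum d_k/k^2\le4\sum\alpha_k$. So if $\sum\alpha_k<+\infty$, no scheme with this bound converges strongly on all problems. This includes the optimized gradient method and Güler's method. If $\sum\alpha_k=+\infty$, then (A$_2$) does so under the other hypotheses of Theorem 2.

## 5 Adaptive methods need no delay

Theorem 5 does not extend to methods that choose their steps and outputs from the observed data. A *call* is an evaluation of $Ty$ and $\Phi(Ty)$, with $\Phi$ as for $\omega=2$. In the smooth class, $\Phi(Ty)=g(y)-\frac s2\|\nabla g(y)\|^2$.

**Theorem 7.** *On each of the two classes there is a method whose output $\hat x_k$ after $k$ calls satisfies $F(\hat x_k)-F^*\le\|x^*\|^2/(sk^2)$ for all $k$, together with $\|\hat x_k-x^*\|\to0$ and $F(\hat x_k)-F^*=o(k^{-2})$.*

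*Proof.* Let $s=1$. If $T0=0$, output $0$. Otherwise, call a state $(r,x,\eta,\Delta)$ *valid* if
$$r^2(\Phi(x)-F^*)+\|\eta\|^2+\Delta\le2\langle\eta,x^*\rangle.\tag{21}$$
By (1), the first call gives the valid state $(1,T0,T0,\|T0\|^2)$. A *main step* is a step of (A$_2$) with $t_{k-1}=r/2$ and $\alpha_k=0$. By (2), it preserves validity and $\Delta$, and it increases $r$ by at least $1$.

We keep a counter $m$, initially $0$, with $\Delta=2^{-m}\|T0\|^2$, and put $\chi=1+4^{-m}$. A state is *safe* if $(\chi^2-1)\|\eta\|^2\le\Delta/2$. Multiplying (21) by $\chi^2$ shows that the *expansion* $(\chi r,x,\chi^2\eta,\Delta/2)$ of a safe valid state is valid.

We maintain the following invariant after $k$ calls: either $r\ge k$, or the state is safe and $\chi r\ge k+1$. The next call is used as follows.

- If the state is safe and $\chi r\ge k+2$, advance an auxiliary run of (A$_2$) with $t_i=(i+3)/4$.
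- Otherwise make a main step, and keep its result if it is safe.
- If the result is unsafe, increase $m$ by one. If the old state had $r\ge k$, keep the result with $\Delta$ halved. If not, replace it by the expansion of the old state.

Each case preserves the invariant. Valid states satisfy $\|\eta\|\le2\|x^*\|$, so $m$ is eventually constant. From then on a main step requires $\chi r<k+2$, so the auxiliary run receives at least $(1-1/\chi)k-O(1)$ calls. By Theorem 2, its current point $v$ tends to $x^*$ and $\Phi(v)-F^*=o(k^{-2})$.

The invariant gives $k^2(\Phi(x)-F^*)+\Delta/2\le\|x^*\|^2$. Output $v$ if it is available and $\Phi(v)\le\Phi(x)+\Delta/(2k^2)$, and output $x$ otherwise. The bound always holds, and eventually the output is $v$. ∎

## 6 Conclusions, perspectives

On the smooth and proximal classes, and within the regularity assumed above, a divergent total slack in Nesterov's inequality is exactly what a scheme must give up for strong convergence. László's first Tikhonov term attains this limit.

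We do not know whether the same threshold governs the selection of $x^*$ in a fixed finite dimension, or methods with predetermined coefficients whose outputs differ from the points $Ty_k$. For general composite problems Theorem 2 holds with $\omega=1$, and we make no claim that this constant is optimal.

## Appendix

### A. Multipliers for a worst-case bound

The next lemma is a form of the duality used in performance estimation [8, 17]. Factorizations of such multiplier matrices are also used by Grimmer, Jo and Park [9], who prove optimality and uniqueness results at a fixed horizon.

**Lemma 8.** *Let $H$ be an $n\times n$ unit lower triangular matrix and let $0<A<A'$. Suppose that the iteration $x_k=-\sum_{i\le k}H_{ki}G_i$, $G_k\in\partial f(x_k)$, satisfies $f(x_n)-f(u)\le\|u\|^2/(2A')$ for every continuous convex $f$ on $\ell^2$ and every minimizer $u$. Then some matrix $M$ satisfies (7) and has non-positive off-diagonal entries, non-negative row sums, positive column sums, and last column sum at least $A$.*

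*Proof.* Let $Z\succeq0$ be the Gram matrix of vectors $u,G_1,\dots,G_n$, and let $\phi\in\mathbb R^n_+$. On the compact convex set $\operatorname{tr}Z+\sum\phi_i=1$ consider the linear forms
$$D_{ij}=\phi_i-\phi_j-\langle G_j,x_i-x_j\rangle\ \ (i\ne j),\qquad D_j=-\phi_j-\langle G_j,u-x_j\rangle,\qquad D=A\phi_n-\tfrac12\|u\|^2.$$
Suppose that they are all non-negative at some point. Then
$$f=\max\big\{0,\ \max_j(\phi_j+\langle G_j,\cdot-x_j\rangle)\big\}$$
satisfies $f(u)=0$, $f(x_j)=\phi_j$ and $G_j\in\partial f(x_j)$. The hypothesis and $D\ge0$ force $u=0$. The iteration then starts at a minimizer, so all $G_j$ and $\phi_j$ vanish. This contradicts the normalization.

By strict separation, some non-negative combination $\sum a_{ij}D_{ij}+\sum a_jD_j+a_0D$ is negative on the whole set. The case where only $u$ is non-zero shows that $a_0>0$, and we normalize $a_0=1$. Put $M_{ji}=-a_{ij}$ and $M_{jj}=a_j+\sum_{i\ne j}a_{ij}$. The row sums of $M$ are the $a_j$, and the combination equals
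$$A\phi_n-\mathbf1^\top M\phi-\sum_j\langle G_j,(MHG)_j+a_ju\rangle-\tfrac12\|u\|^2.$$
Taking $Z=0$ gives the claims on the column sums. Taking $\phi=0$ and $u=-\sum a_jG_j$ gives (7). ∎

### B. A planar elastic collision

Let $p=(p_1,-p_2)$ be a unit vector with $p_1,p_2\in[0.7,0.72]$, and let $0<\mu\le0.01$. Let the lens $\mathcal C_\mu$ be the intersection of the two closed discs of radius $1/(2\mu)$ whose boundaries pass through $0$ and $p$. It lies in the disc with diameter $[0,p]$.

Let $\varphi_\mu$ be the support function of $\mathcal C_\mu$. For $\xi\ne0$ it is differentiable, and its gradient is continuous in $(\xi,\mu,p)$. The normal cones at the two corners show that $\nabla\varphi_\mu(\xi)=p$ if $\langle p,\xi\rangle\ge\mu\|\xi\|$, and $\nabla\varphi_\mu(\xi)=0$ if $\langle p,\xi\rangle\le-\mu\|\xi\|$. These two regions contain $K_+$ and $K_-$, respectively.

**Lemma 9.** *For $\xi\ne0$ and $v\in\mathcal C_\mu$,*
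$$\langle\nabla\varphi_\mu(\xi)-v,\xi\rangle\ge\mu\|\xi\|\,\|\nabla\varphi_\mu(\xi)-v\|^2.$$
*If $v\in\partial\varphi_\mu(\tilde\xi)$, then $\|\nabla\varphi_\mu(\xi)-v\|\le\|\xi-\tilde\xi\|/(\mu\|\xi\|)$.*

*Proof.* The vector $\xi$ is a non-negative combination, of total weight at least $\|\xi\|$, of the outer unit normals $e$ of the discs active at $w=\nabla\varphi_\mu(\xi)$. Each of these satisfies $\langle e,w-v\rangle\ge\mu\|w-v\|^2$. The second claim follows on adding $\langle v-w,\tilde\xi\rangle\ge0$. ∎

Define $\xi^0(\sigma)=\big(\sigma-\frac{\sigma^2}{2\sqrt2},\frac{\sigma^2}{2\sqrt2}\big)$ for $\sigma\le\sqrt2$, and $\xi^0(\sigma)=\big(\frac1{\sqrt2},\sigma-\frac1{\sqrt2}\big)$ for $\sigma\ge\sqrt2$.

**Lemma 10.** *There exist $p$, $0<\mu_-<\mu_+\le0.01$ and $\kappa_0>0$ with the following property. Let $0\le\kappa\le\kappa_0$, and let $\xi(1)$ and $\xi'(1)$ be within $\kappa_0$ of $e_1-p/2$ and $e_1-p$. Then for some $\mu\in[\mu_-,\mu_+]$ the solution of*
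$$\xi''=-\nabla\varphi_\mu(\xi)-\kappa p_1e_2$$
*satisfies $\|\xi-\xi^0\|<0.01$ on $[1,10]$, $\xi_1'(10)=0$ and $\xi_2'(10)>\frac12$.*

*Proof.* First let $\kappa=0$, $\xi(1)=e_1-p/2$ and $\xi'(1)=e_1-p$. Then $\|\xi'\|^2+2\varphi_\mu(\xi)=1$. The solution equals $\sigma e_1-\sigma^2p/2$ until it enters the sector $|\langle p,\xi\rangle|<\mu\|\xi\|$, at time $2p_1-O(\mu)$.

From then on $\langle p,\xi'\rangle\le-\frac12$, because $\langle p,\nabla\varphi_\mu\rangle\ge0$. So $\langle p,\xi\rangle+\mu\|\xi\|$ decreases at rate at least $\frac12-\mu$. The solution crosses the sector in time $O(\mu)$ and then moves freely, with a unit velocity $e_1-2p_1p+O(\mu)$. Its $C^1$ distance from $\xi^0$ is $O(\mu+|p_1-1/\sqrt2|)$.

Fix a small $\mu_+$ and take $\mu=\mu_+$, $p_1=p_2$. The sum $\xi_1'+\xi_2'$ equals $1$ before the crossing and strictly decreases during it. The final velocity is a unit vector with positive second component and coordinate sum less than $1$, so $\xi_1'(10)<0$.

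By continuous dependence, this remains true for some $p_1<1/\sqrt2$ close to $1/\sqrt2$. For that $p$ we have $\xi_1'(10)=1-2p_1^2+O(\mu)$, which is positive for a sufficiently small $\mu=\mu_-$.

Both strict signs persist under small changes of $\kappa$ and of the initial data. So does the closeness to $\xi^0$, uniformly for $\mu\in[\mu_-,\mu_+]$. The intermediate value theorem gives the required $\mu$. ∎

## References

1. H. Attouch, A. Cabot, Z. Chbani, H. Riahi, Inertial forward–backward algorithms with perturbations: application to Tikhonov regularization, *J. Optim. Theory Appl.* 179 (2018).
2. H. Attouch, J. Peypouquet, The rate of convergence of Nesterov's accelerated forward-backward method is actually faster than $1/k^2$, *SIAM J. Optim.* 26 (2016).
3. H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
4. H. H. Bauschke, T. T. Tung, FISTA converges only weakly, arXiv:2612.10287.
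5. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.* 2 (2009).
6. R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.
7. Y. Drori, The exact information-based complexity of smooth convex minimization, *J. Complexity* 39 (2017).
8. Y. Drori, M. Teboulle, Performance of first-order methods for smooth convex minimization: a novel approach, *Math. Program.* 145 (2014).
9. B. Grimmer, S. Jo, C. Park, On minimax optimality and uniqueness of fixed-step first-order methods for smooth convex optimization, arXiv:2609.07671.
10. O. Güler, New proximal point algorithms for convex minimization, *SIAM J. Optim.* 2 (1992).
11. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004).
12. U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.
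13. D. Kim, J. A. Fessler, Optimized first-order methods for smooth convex minimization, *Math. Program.* 159 (2016).
14. S. C. László, A proximal-gradient inertial algorithm with Tikhonov regularization: strong convergence to the minimal norm solution, arXiv:2407.10350.
15. H.-L. Li, X. He, Y.-B. Xiao, Strong convergence without an eventual ball condition: inertial Tikhonov dynamics and a proximal-gradient algorithm, arXiv:2612.10930.
16. Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, arXiv:2611.40145.
17. A. B. Taylor, J. M. Hendrickx, F. Glineur, Smooth strongly convex interpolation and exact worst-case performance of first-order methods, *Math. Program.* 161 (2017).
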